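# Decentralized Scheduling with Unknown Capacity: The Optimal QoS Regret of Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized multi-player bandits with $N$ players and $K$ arms in which each player has her own Quality of Service (QoS) target. Liu and Fang (2024) proved that the QoS regret is bounded when the capacity $\Delta$ is known, with a bound exponential in $1/\Delta^2$. We give an algorithm with QoS regret
$$O\big(K\log(2N)/\Delta+K\,\mathrm{polylog}\,K\big)$$
that needs neither $\Delta$ nor shared randomness. We also prove a lower bound of $\Omega(K\log(2N)/\Delta)$, valid even for a central controller that knows $\Delta$. This determines the optimal QoS regret up to an absolute constant for all $N\le K$ when $\Delta\le1/\mathrm{polylog}\,K$, and up to a factor $\mathrm{polylog}\,K$ for larger capacities.

## Introduction

In a decentralized multi-player multi-armed bandit (MP-MAB), players repeatedly choose among common arms, and players who choose the same arm earn nothing. In applications such as channel access, each player needs a prescribed expected reward. These requirements may be achievable only by randomizing over matchings. The players must then learn a suitable distribution and coordinate on it, with collisions as their only signal.

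Liu and Fang (2024) formulated this problem. Let $\Delta$ be the largest margin by which all requirements can be met at once. When $\Delta$ is known, their main theorem bounds the QoS regret by
$$O\big(K^3+N^3K^2+N^4Ke^{16/\Delta^2}/\Delta^8\big).$$
When $\Delta$ is unknown, their bound grows as $\log T\log\log T$. Both results assume shared randomness. We know of no better bounds for this problem.

Three obstacles separate these bounds from the optimal one. First, uniform exploration to accuracy $\Delta$ costs $K/\Delta^2$, so exploration must be adaptive. Second, the guarantee must hold for each player, not merely on average over players. Third, a leader needs about $NK$ rounds just to receive all the estimates, which can far exceed the regret we aim for.

**Contributions.**

(a) Our algorithm ReQoS has QoS regret $O(K\log(2N)/\Delta+K\,\mathrm{polylog}\,K)$ without knowing $\Delta$, $N$ or $T$ (Theorem 1). Every requirement holds in every round after time $O(K\log(2N)/\Delta^2+K\,\mathrm{polylog}\,K)$.

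(b) The leading terms of both bounds are optimal, including the factor $\log(2N)$ (Theorem 2). Decentralization and ignorance of $\Delta$ therefore cost only a constant factor and an additive $K\,\mathrm{polylog}\,K$.

(c) Our main tool is a parallel planner that reweights each player by her past shortfall. It controls every player's deficit without collecting all the estimates in one place.

**Other related works.** Bistritz et al. (2021) obtain constant regret when a single matching meets all targets. Bistritz and Bambos (2022) allow time sharing, but their agents communicate over a graph and later rewards can offset earlier deficits. Sentenac, Boursier, and Perchet (2021) and Freund, Lykouris, and Weng (2022) study queue lengths in related decentralized systems. For one learner, bounded regret against a threshold is studied as satisficing (Michel, Hajiabolhassan, and Ortner 2023; Feng, Ma, and Zhu 2024, 2026). The last two papers also reuse a learner's past trajectory, as our start-up phase does.

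We use musical chairs (Rosenski, Shamir, and Szlak 2016), signaling by collisions (Boursier and Perchet 2019), and batched optimistic scheduling (Shi et al. 2021). Our index follows the idea of MOSS (Audibert and Bubeck 2009). The planner builds on multiplicative weights (Freund and Schapire 1997; Young 2001), and its potential resembles the weighted entropies of Sherman (2017). The sampler combines dependent rounding (Gandhi et al. 2006) with the recursive halving used in parallel edge coloring (Lev, Pippenger, and Valiant 1981).

## Our Model

We use the model of Liu and Fang (2024). There are $N$ players and $K\ge N$ arms. We assume $K\ge2$, as $K=1$ is trivial. Players start together, and in round $t$ player $n$ pulls an arm $a_n(t)$.

**Rewards setting.** The rewards $r_{n,i}(t)\in[0,1]$ are independent, and identically distributed over $t$ with unknown means $\mu_{n,i}$. Player $n$ receives $S_t^n=r_{n,a_n(t)}(t)$ if she is alone on her arm, and $S_t^n=0$ otherwise.

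**Feedback setting.** A player observes her reward and whether she collided. She knows only $K$ and her own target $\gamma_n\in[0,1]$. Her randomness is private, and local computation is not charged.

**Objective.** Call a nonnegative $N\times K$ matrix *substochastic* if its row and column sums are at most 1. Let $\Phi$ be the set of such matrices whose row sums equal 1. The capacity and the QoS regret are
$$\Delta=\max_{P\in\Phi}\min_n\big(\langle P_n,\mu_n\rangle-\gamma_n\big),\qquad R(T)=\sum_{t=1}^T\max_n\big(\gamma_n-\mathbb E[S_t^n]\big)^+ .$$
As in Liu and Fang (2024), the expectation is over both the rewards and the policy. We assume $\Delta\ge0$, fix a maximizer $P^*$, and put $L=\lceil\log_2(2N)\rceil$.

## Algorithms and Main Results

ReQoS runs in epochs of increasing accuracy. An epoch consists of batches. For each batch, a *planner* computes a substochastic matrix and a *sampler* turns it into matchings. Both run on virtual *servers*, which are simulated by randomly chosen players. We describe these components first and then implement them with collisions.

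**Parameters.** Let $\bar K$ be the least power of two that is at least $K$. An epoch has a scale $g$, a power of two that doubles from one epoch to the next. Set
$$\epsilon=g^{-14},\quad \tau=\bar KL/\epsilon^2,\quad b=g^3/\epsilon,\quad \delta=\epsilon^2/\bar K,\quad \theta=A\epsilon .$$
Let $\lambda$ be the least power of two that is at least $\ln(1/\delta)$. Choose the first scale $g_1=O(\log^4(2K))$ so that every epoch satisfies
$$g\ge C_*\lambda^4. \tag{1}$$
Here $A$ and $C_*\ge A$ are large absolute integers. The letter $C$ denotes absolute constants that depend on neither of them, until $A$ is fixed in the proof of Theorem 1. We write $\lceil x\rceil_\eta$ for $x$ rounded up to a multiple of $\eta$, and $\tilde\gamma_n$ for $\gamma_n$ rounded down to a multiple of $\epsilon$.

An epoch has $J$ batches. A batch schedules $F$ matchings for $b$ rounds each, so its schedule lasts $H=Fb$ rounds. There are two cases, and $JH=\tau$ in both.

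* A **serial epoch** has $N<g^2/\epsilon$. It uses one server, $F=1$, and $J=\tau/b$.
* A **parallel epoch** has $N\ge g^2/\epsilon$. It uses $H=\bar K/(\lambda\epsilon)$ and $J=\lambda L/\epsilon$.

In a parallel epoch, let $G$ be the power of two with $G\le\epsilon N/g<2G$. Split the players into $G$ groups of size at most $B=2g/\epsilon$. Split the arms into $g$ classes of size at most $2K/g$. There is one server for each group and class, so there are at most $\epsilon N$ servers. One server of each group is its *head*. Since $F=\bar K/(\lambda g^3)\ge G$, the ratio $F/G$ is an integer. We also have
$$B\le 2K/g,\qquad BF=2H/g^2,\qquad K\le H/g^2. \tag{2}$$

Within an epoch, the analysis compares player $n$ with the level
$$\Gamma_n=\gamma_n+\theta\,\mathbf 1\{\Delta\ge\theta\}\le2 .$$

### Design of the Planner

Each epoch uses only its own samples. Put $c_0=L/\epsilon^2$ and $w(c)=\epsilon(c_0/c)^{3/4}$. After $c$ samples of the pair $(n,i)$, with average $\hat\mu_{n,i}(c)$, its index is
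$$U_{n,i}(c)=\big\lceil\min\{1,\hat\mu_{n,i}(c)+w(c)\}\big\rceil_\epsilon .$$

**Lemma 1.** *There are nonnegative random variables $e_*$ and $X_{n,i}$ such that, for all sample counts,*
$$\langle P_n^*,U_n\rangle\ge\gamma_n+\Delta-e_*,\qquad U_{n,i}(c)\le\mu_{n,i}+2\epsilon+X_{n,i}w(c).$$
*They satisfy $\mathbb E X_{n,i}^2\le C$, $\mathbb E e_*\le C_1\epsilon$ and $\mathbb P(e_*>C_1\epsilon)\le1/N$, where $C_1$ is an absolute integer.*

*Proof.* Fix $(n,i)$ and define
$$e_{n,i}=\sup_c\big(|\hat\mu(c)-\mu|-w(c)\big)^+,\qquad X_{n,i}=1+\sup_c\frac{(|\hat\mu(c)-\mu|-\epsilon)^+}{w(c)} .$$
The two inequalities hold with $e_*=\max_n\sum_iP^*_{n,i}e_{n,i}$.

Consider a block $2^r\le c<2^{r+1}$. Put $z=2^r/c_0$, and let $Y$ be the largest estimation error on the block. Hoeffding's maximal inequality gives $\|Y\|_p\le C\sqrt{p/2^r}\le C\epsilon z^{-1/2}$ for $1\le p\le8L$. On the block, $w(c)\ge\epsilon z^{-3/4}/2$.

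For $z<1$, use $(Y-w)^+\le Y^4/w^3$. The block then contributes at most $C\epsilon z^{1/4}$ to $\|e_{n,i}\|_{2L}$, and it contributes at most $Cz^{1/4}$ to $\|X_{n,i}\|_2$. For $z\ge1$, the contributions are at most $C\epsilon z^{-1/2}$ and $Cz^{-1/4}$, the latter because $(Y-\epsilon)^+\le Y^2/\epsilon$. Summing over blocks gives $\|e_{n,i}\|_{2L}\le C\epsilon$ and $\|X_{n,i}\|_2\le C$.

By Jensen's inequality, $\mathbb E e_*^{2L}\le N(C\epsilon)^{2L}$. Since $4^L\ge N^2$, the remaining claims follow with $C_1=\lceil2C\rceil$. ∎

Let $U^j$ be the indices available before batch $j$. In a serial epoch, the plan $y^j$ maximizes $\min_n(\langle y_n,U^j_n\rangle-\tilde\gamma_n)$ over $y\in\Phi$. In a parallel epoch, it is computed by Algorithm 1, whose state persists across batches.

> **Algorithm 1: Reweighted planner**
>
> **Initialization:** $x_{n,i}=\lceil1/K\rceil_\delta$, $V_n=0$, and targets $\beta_n=\tilde\gamma_n+\theta-C_1\epsilon$. Throughout, $q_n=e^{\alpha V_n}$ with $\alpha=\epsilon/(4\lambda)$.
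>
> For batch $j$, put $U=U^j$ and make $1/\epsilon$ passes of Steps 1–4.
>
> 1. Order the players by decreasing key $(V_n,n)$. Each arm $i$ admits requests in this order:
> $$z_{n,i}=\min\Big\{x_{n,i},\Big(1-\sum_{m\text{ before }n}x_{m,i}\Big)^+\Big\}.$$
> Its price is $p_i=q_m$, where $m$ is the first player at which the running sum of requests exceeds 1. If there is none, $p_i=0$.
> 2. Compute
> $$v_n=\|x_n-z_n\|_1+(\beta_n-\langle x_n,U_n\rangle)^+,$$
> $$\ell_{n,i}=\lceil\min\{1,p_i/q_n\}\rceil_\epsilon-U_{n,i}\mathbf 1\{\langle x_n,U_n\rangle<\beta_n\}.$$
> 3. With $\nu_n=\sum_ix_{n,i}(1-\epsilon\ell_{n,i})$, update
> $$x_{n,i}\leftarrow\lceil x_{n,i}(1-\epsilon\ell_{n,i})/\nu_n\rceil_\delta,\qquad V_n\leftarrow V_n+v_n .$$
> 4. If $\max_nq_n>2Ne^{3L}$, set $\beta_n=\tilde\gamma_n-C_1\epsilon$ for all $n$.
>
> Output as $y^j$ the average of $z$ over these passes, multiplied by $1-\epsilon$.

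Always $x_{n,i}\in[\delta,1]$, $\sum_ix_{n,i}\in[1,1+\epsilon^2]$, $|\ell_{n,i}|\le1$ and $v_n\le4$. In particular, $y^j$ is substochastic.

**Lemma 2.** *Fix a player $n$.*

*(i) In either kind of epoch, $\mathbb E\sum_j(\Gamma_n-\langle y_n^j,U_n^j\rangle)^+\le C\epsilon J$.*

*(ii) In a parallel epoch, there are random variables $\rho_j\ge0$ with $\mathbb E\sum_j\rho_j\le C\epsilon J$ such that*
$$\langle y_n^{j+1},o\rangle\le e^3\langle y_n^j,o\rangle+\rho_j\qquad\text{for all }o\in[0,1]^K.$$

*Proof.* In a serial epoch, comparison with $P^*$ bounds each term in (i) by $e_*+\epsilon$. Now consider a parallel epoch. The event $\mathcal E=\{e_*\le C_1\epsilon\}$ fails with probability at most $1/N\le\epsilon$.

*One pass.* Call a pass *feasible* if $\langle P_n^*,U_n\rangle\ge\beta_n$ for all $n$. Consider such a pass, and use primes for updated values. The admission order gives, for each arm,
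$$\sum_n\min\{q_n,p_i\}x_{n,i}=p_i+\sum_nq_n(x_{n,i}-z_{n,i}).$$
Indeed, when $p_i>0$, the admitted mass equals 1 and belongs to players with $q_n\ge p_i$. The rejected mass belongs to players with $q_n\le p_i$. When $p_i=0$, both sides vanish.

Also $\sum_n\min\{q_n,p_i\}P^*_{n,i}\le p_i$. Using feasibility for the second term of $\ell$, and allowing $\epsilon$ for the rounding of its first term, we obtain
$$\sum_nq_n\langle x_n-P_n^*,\ell_n\rangle\ge\sum_nq_n(v_n-\epsilon). \tag{3}$$

Let $\phi_n=-\sum_iP^*_{n,i}\ln x_{n,i}\in[0,\lambda]$. Rounding up can only decrease $\phi_n$. Since $\ln\nu_n\le\epsilon^2-\epsilon\langle x_n,\ell_n\rangle$ and $-\ln(1-u)\le u+u^2$ for $|u|\le1/2$,
$$\phi_n'-\phi_n\le2\epsilon^2-\epsilon\langle x_n-P_n^*,\ell_n\rangle. \tag{4}$$

Define $\Psi=\sum_nq_n(\lambda+\phi_n)$. By (3), (4) and $q_n'-q_n\le2\alpha q_nv_n$,
$$\Psi'-\Psi\le\sum_nq_n\big(3\epsilon^2-\epsilon v_n+4\alpha\lambda v_n\big)=3\epsilon^2\sum_nq_n\le\frac{3\epsilon^2}{\lambda}\Psi .$$
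The epoch has $\lambda L/\epsilon^2$ passes, and $\lambda\sum_nq_n\le\Psi\le2\lambda\sum_nq_n$. Hence $\sum_nq_n$ grows by a factor of at most $2e^{3L}$ over any run of consecutive feasible passes.

*All passes.* Assume $\mathcal E$. If $\Delta\ge\theta$, every pass is feasible, so Step 4 never lowers the targets. If $\Delta<\theta$, every pass with lowered targets is feasible. Up to the moment of lowering, each weight is at most $2Ne^{3L+1}$.

In both cases $q_n\le4N^2e^{6L+1}$ throughout, so $V_n\le CL/\alpha\le CJ$. In both cases also $\beta_n\ge\Gamma_n-(C_1+1)\epsilon$ throughout.

Let $\bar v_n^j$ and $\bar x_n^j$ be averages over the passes of batch $j$. At the end of the epoch, $\sum_j\bar v_n^j=\epsilon V_n$. Including the complement of $\mathcal E$ gives $\mathbb E\sum_j\bar v_n^j\le C\epsilon J$. Every pass has $\langle z_n,U_n\rangle\ge\beta_n-v_n$, and (i) follows.

For (ii), each pass satisfies $x'_{n,i}\le e^{3\epsilon}x_{n,i}+\delta$, because $\nu_n\ge1-\epsilon$. Comparing passes that are $1/\epsilon$ apart gives
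$$y^{j+1}_{n,i}\le\bar x^{j+1}_{n,i}\le e^3(\bar x^j_{n,i}+\delta/\epsilon).$$
Since $\|\bar x^j_n-y_n^j\|_1\le\bar v_n^j+2\epsilon$, we may take $\rho_j=e^3(\bar v_n^j+3\epsilon)$. ∎

### Design of the Sampler

By the Birkhoff–von Neumann theorem, a substochastic matrix is the mean of a random partial matching. To *sample* from such a matrix, draw this partial matching and give the unmatched players distinct unused arms. In a serial epoch, the server samples once from $y^j$.

In a parallel epoch, no server holds the whole plan, so we first make it sparse. To *round* a nonnegative matrix, view its noninteger entries as the edges of a bipartite graph. While there is a cycle, alternately add and subtract a common amount along it until some entry becomes an integer. Choose between the two directions with probabilities that make the expected change zero.

Rounding is unbiased, preserves row and column sums, and keeps each entry between its floor and its ceiling. It also preserves any dyadic grid containing the entries. The remaining noninteger entries form a forest. Thus a rounded matrix of total mass $M$ has at most $M+2K$ nonzero entries.

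The parallel sampler has three steps.

1. Each server rounds its block of $Fy^j$ and sends it to its head. Head $u$ assembles an $N\times K$ matrix $Y_u$, which is zero outside the rows of its group.
2. Place the heads on a hypercube of dimension $\log_2G$. For each coordinate in turn, head $u$ makes two independent roundings of $Y_u/2$. It keeps one and sends the other to its neighbor in that coordinate. The new $Y_u$ is the sum of the kept and received matrices.
3. Each head samples $F/G$ independent matchings from $GY_u/F$. Together, in a fixed order, these form the schedule.

Each exchange averages the row and column sums of two heads. So every $Y_u$ has mass at most $BF$, and it ends with the row and column sums of $Fy^j/G$. Step 3 is therefore valid.

Put $\kappa=1$ in a serial epoch and $\kappa=2+\log_2G$ in a parallel epoch. In both cases $\kappa\le C\lambda$.

**Lemma 3.** *Condition on everything preceding the sampling of batch $j$. Each scheduled matching assigns $i$ to $n$ with probability at least $y^j_{n,i}$. The number $Z$ of matchings that do so satisfies*
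$$\mathbb Ee^{-Z/\kappa}\le e^{-Fy_{n,i}^j/(2\kappa)}.$$

*Proof.* The first claim is immediate in a serial epoch. In a parallel epoch it holds because each final $Y_u$ has mean $Fy^j/G$.

If a random variable $Y\ge0$ lies between two consecutive integers, convexity gives
$$\mathbb Ee^{-Y/a}\le\exp\big(-(1-e^{-1/a})\mathbb EY\big)\le e^{-\mathbb EY/(a+1)}.$$
Track the total mass on the pair $(n,i)$ through the $\kappa$ random stages, the last being the draw of partial matchings. At each stage, the new total is a sum of conditionally independent variables of this kind, and its conditional mean is the previous total. Apply the inequality backwards through the stages, starting from $a=\kappa$. Completing the matchings can only increase $Z$. ∎

### Algorithm for Unknown Δ Regime: ReQoS

**Initialization.** For $K\lceil\ln(2K)\rceil$ rounds, each unseated player pulls a uniformly random arm and takes it as her seat if she does not collide. Seated players stay on their seats. Each attempt succeeds with probability at least $1/K$, so everyone is seated with probability at least $1/2$.

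In the next $K$ rounds, the unseated players sweep all arms. A seated player sees a collision exactly when someone is unseated. The two steps repeat until everyone is seated, and all players learn this at the same time.

Finally, in round $c=1,\dots,K$, the player on seat $i$ pulls arm $\min\{i,i'\}$, where $i'\equiv c-i\pmod K$. For $i'\ne i$, she collides exactly when seat $i'$ is occupied. Everyone thus learns $N$ and her own rank, and we label players by rank. The total duration $T_0$ satisfies $\mathbb ET_0\le CK\log(2K)$.

**(Implicit) Communication.** A *protocol* is a fixed sequence of steps. In each step, prescribed pairs of entities (players or servers) exchange prescribed numbers of bits. The *load* of a step is the largest number of bits handled by one entity. The load of a protocol is the sum of the loads of its steps.

We execute protocols while the players follow a *background* sequence of action profiles. Let $\xi\in[N]$ and $\zeta\in[K]$ be commonly known, independent and uniform, and independent of the background. Player $r+\xi \bmod N$ simulates server $r$.

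**Lemma 4.** *Suppose a protocol has load $h$ and sends $W$ bits in total, of which $h_n$ involve player $n$ directly. It can be executed without error in $4h$ rounds. In round $s$, player $n$ loses at most $\pi_s$ in expected reward relative to the background. The numbers $\pi_s$ depend only on $n$ and the protocol, and $\sum_s\pi_s\le h_n+4W/N$.*

*Proof.* Each player acts for at most two entities. So a step of load $h'$ gives a multigraph on the players with one edge per bit and degree at most $2h'$. Loops need no transmission. Greedy edge coloring splits the other edges into $4h'$ matchings, one per round.

In a round with $u\ge1$ edges, reserve the arms $\zeta+1,\dots,\zeta+u+1$ modulo $K$. They are distinct because $u\le N/2$ and $K\ge2$. Give one arm to each edge and use the last for parking.

A receiver pulls the arm of her edge. The sender pulls that arm to send 1, and parks to send 0. Any other player parks if her background arm is reserved, and otherwise follows the background. Every bit is then received correctly.

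A player loses nothing unless she is on an edge or her background arm is reserved. Her expected number of edges is at most $h_n+2W/N$. Given $\xi$, her background arm is reserved with probability at most $2u/K$. These probabilities sum to at most $2W/N$. ∎

The *planning protocol* for a batch has three parts. Each player reports the arms of her previous schedule, with their new indices, to all servers of her group (or to the single server). The servers run the planner and the sampler. Each player is then told her $F$ new arms.

**Lemma 5.** *If $C_*$ is large enough, the planning protocol fits in $H$ rounds and has $\sum_s\pi_s\le2\epsilon H$.*

*Proof.* All transmitted numbers, including $V_n$, $\nu_n$ and the entries of $Y_u$, are dyadic with $O(\lambda)$ bits. They are sent exactly, and messages are padded to fixed lengths.

In a serial epoch, $h,W\le CN\lambda\le C\lambda H/g$ and $h_n\le C\lambda$. Since $\epsilon H=g^3$, the claim follows from (1).

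In a parallel epoch, each server stores its blocks of $x,z,U$ and the values $V_n,\beta_n$ of its group. Vectors are summed across the $g$ servers of a group, or the $G$ servers of a class, by $O(\lambda)$ hypercube exchanges. Maxima are computed in the same way. By (2), these vectors have length at most $2K/g$, so one aggregation has load $O(\lambda^2K/g)$.

In Step 1 of Algorithm 1, the player who sets the price has the largest key for which the requests with at least that key sum to more than 1. Binary search finds this key, and the residual capacity, for all arms at once using $O(\lambda)$ aggregations. Steps 2–4 use $O(1)$ aggregations. The $1/\epsilon$ passes thus have load
$$O\big(\lambda^3K/(g\epsilon)\big)=O(\lambda^4H/g).$$

By (2), each matrix sent by the sampler takes $O(\lambda(BF+K))=O(\lambda H/g^2)$ bits. Step 1 of the sampler delivers $g$ such matrices to each head, and Step 2 has $O(\lambda)$ exchanges. Reports and final assignments take $O(\lambda BF)$ bits per server and $O(\lambda gF)=O(\lambda\epsilon H/g^2)$ bits per player.

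By (1), $h\le H/4$ and $h_n\le\epsilon H$. Every bit involves one of at most $\epsilon N$ servers, so $W\le\epsilon Nh$. Apply Lemma 4. ∎

> **Algorithm 2: ReQoS**
>
> Run the initialization. Then, for $k=1,2,\dots$, run an epoch of scale $g=2^{k-1}g_1$.
>
> **Announcement phase.** Player 1 independently draws $\xi$, $\zeta$, a duration $D_k$ uniform on $\{\tau+1,\dots,2\tau\}$, and (if $k\ge2$) a uniform round $t^*$ among the first $\tau_{k-1}$ rounds of the previous epoch. Every other player stays on the arm equal to her rank. Player 1 sends these numbers to each in turn by forced collisions.
>
> **Exploration phase.** The players cycle through the arms without collisions, taking $L/\epsilon$ samples of each.
>
> **Start-up phase.** Each player sends $\tilde\gamma_n$ and her $K$ indices to the servers that store them, and batch 1 is planned. The background repeats the profile played at $t^*$, or the seats if $k=1$.
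>
> **Scheduling phase.** For $j=1,\dots,J$:
> 1. Play schedule $j$ for $H$ rounds and record the samples.
> 2. Replay it for $H$ rounds as the background of the next planning protocol. Discard these samples.
>
> Stop the epoch after exactly $D_k$ rounds.

The four phases together last at least $2\tau$ rounds, so stopping at $D_k$ is well defined. We analyze each epoch as if it were run to completion.

Messages are exact, and servers use fresh coins. The recorded samples, plans and schedules are therefore independent of $\xi$, $\zeta$ and all durations. In particular, Lemma 4 applies to every background used.

### Performance and Analysis for ReQoS

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Put $t_0=C_0KL\log_2^{112}(2K)$. For every instance with $\Delta\ge0$, every player $n$ and every $t\ge t_0$, ReQoS satisfies*
$$\mathbb E[S_t^n]\ge\gamma_n-C_0\sqrt{KL/t}.$$
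*If also $\Delta>0$ and $t\ge C_0KL/\Delta^2$, then $\mathbb E[S_t^n]\ge\gamma_n$. Consequently, for all $T$,*
$$R(T)=O\Big(\min\Big\{\frac{K\log(2N)}{\Delta},\ \sqrt{KT\log(2N)}\Big\}+K\log(2N)\log^{112}(2K)\Big).$$

We have not tried to optimize the exponent or the constant. The proof bounds the deficit of the plans, then that of an epoch, and finally that of a single round.

**Lemma 6.** *For every player $n$, $\;H\,\mathbb E\sum_j(\Gamma_n-\langle y_n^j,\mu_n\rangle)^+\le C\epsilon\tau$.*

*Proof.* Put $o^j=(U_n^j-\mu_n)^+\in[0,1]^K$. By Lemma 2, it suffices to bound
$$H\,\mathbb E\sum_j\langle y_n^j,o^j\rangle\ \ \text{(serial)},\qquad H\,\mathbb E\sum_{j<J}\langle y_n^j,o^{j+1}\rangle\ \ \text{(parallel)} \tag{5}$$
by $C\epsilon\tau$. The first batch of a parallel epoch adds at most $H\le\epsilon\tau$.

Fix an arm $i$. Let $M_j=H\sum_{r\le j}y^r_{n,i}$, let $c(j)$ be the sample count after batch $j$, and let $Z_j$ be the count from Lemma 3. That lemma makes
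$$\exp\Big(\sum_{r\le j}\frac{Fy^r_{n,i}/2-Z_r}{\kappa}\Big)$$
a supermartingale. By Ville's inequality, with probability at least $1-Ke^{-\lambda}\ge1-\epsilon$, all arms and batches satisfy $c(j)\ge M_j/2-b\kappa\lambda$. The exceptional event contributes at most $\epsilon\tau$ to (5), so we work outside it.

Put $M_*=4b\kappa\lambda$. Then $c(j)\ge M_j/4$ whenever $M_j\ge M_*$. In a serial epoch $M_j-M_{j-1}\le b$, so also $c(j-1)\ge M_j/8$ whenever $M_{j-1}\ge M_*$.

The exploration phase ensures that all widths are at most $w(L/\epsilon)=\epsilon^{1/4}$. Write $j'=j-1$ in the serial case and $j'=j$ in the parallel case. Since $w$ is decreasing,
$$\sum_j(M_j-M_{j-1})\,w(c(j'))\le2M_*\epsilon^{1/4}+\int_0^{M_J}w(m/8)\,dm\le\frac C\epsilon+C\epsilon c_0^{3/4}M_J^{1/4}.$$
The last step uses $M_*\epsilon^{1/4}\le C\lambda^2g^{-1/2}/\epsilon$ and (1).

Now use $o_i^j\le2\epsilon+X_{n,i}w(c(j-1))$ and sum over arms. The final masses $M_J$ sum to at most $\tau$. By Hölder's inequality and Lemma 1, (5) is at most
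$$3\epsilon\tau+\frac{CK}\epsilon+C\epsilon c_0^{3/4}\tau^{1/4}\,\mathbb E\Big(\sum_iX_{n,i}^{4/3}\Big)^{3/4}\le C\epsilon\tau,$$
because $Kc_0\le\tau$. ∎

**Lemma 7.** *Fix the outcome of the initialization, a player $n$, and an epoch $k\ge2$. There are deterministic numbers $d_1,\dots,d_{2\tau}\ge0$ with $\sum_sd_s\le C\epsilon\tau$ such that, conditionally on any values of $D_1,D_2,\dots$, her expected reward in round $s\le D_k$ of the epoch is at least $\Gamma_n-d_s$.*

*Proof.* The announcement and exploration phases last $O(N\lambda+KL/\epsilon)\le C\epsilon\tau$ rounds. Take $d_s=2$ there.

In batch $j$, take $d_s=\mathbb E(\Gamma_n-\langle y^j_n,\mu_n\rangle)^+$, and add $\pi_s$ during the replay. This is valid by Lemmas 3 and 4. By Lemmas 5 and 6, these numbers sum to at most $C\epsilon\tau$.

In the start-up phase, each player uploads $O(K\lambda)$ bits, and each server hears from at most $g^2/\epsilon$ players. The phase therefore lasts
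$$O(K\lambda g^2/\epsilon)+H\le Cg^{-11}\tau$$
rounds. Its communication losses satisfy $\sum_s\pi_s\le CK\lambda+2\epsilon H\le C\epsilon\tau$.

Charging 2 for each start-up round already bounds the total deficit by $Cg^{-11}\tau$, in every epoch including the first. Apply this crude bound to epoch $k-1$, whose scale is $g/2$. It shows that the profile played at $t^*$ gives player $n$ expected reward at least $\gamma_n-Cg^{-11}$.

In the start-up phase of epoch $k$ we may thus take $d_s=\theta+Cg^{-11}+\pi_s$. Since $A\le g$, we have $\theta\le g^{-11}$. These numbers sum to at most $Cg^{-22}\tau+C\epsilon\tau\le C\epsilon\tau$. ∎

**Proof of Theorem 1.** Write $\epsilon_k,\tau_k,\theta_k$ for the parameters of epoch $k$, so that $\tau_k=2^{28}\tau_{k-1}$. Let $t\ge5\tau_1$ and $r=\sqrt{KL/t}\le1$. Condition on an initialization with $T_0\le t/2$.

If round $t$ lies in epoch $k$, then $k\ge2$, $\tau_{k-1}<t$ and $t/2\le3\tau_k$. At most two values of $k$ satisfy these conditions, and each has $2^{-14}r\le\epsilon_k\le4r$.

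The duration $D_{k-1}$ is uniform on $\tau_{k-1}$ values and independent of the other durations. So for each $s$, round $t$ is round $s$ of epoch $k$ with probability at most $1/\tau_{k-1}$. As the numbers $d_s$ in Lemma 7 are nonnegative, the conditional expected reward is at least
$$\gamma_n+\min_k\theta_k\mathbf 1\{\Delta\ge\theta_k\}-\sum_k\frac{C\epsilon_k\tau_k}{\tau_{k-1}}\ \ge\ \gamma_n+2^{-14}Ar\,\mathbf 1\{\Delta\ge4Ar\}-C_2r .$$
Here $k$ ranges over the possible epochs, and $C_2$ does not depend on $A$. Fix $A\ge2^{14}(C_2+1)$, and then fix $C_*$. The bound is always at least $\gamma_n-C_2r$, and it is at least $\gamma_n+r$ when $\Delta\ge4Ar$.

By Markov's inequality, $\mathbb P(T_0>t/2)\le r/2$ once $t\ge CK\log^2(2K)$. Rewards are nonnegative, so $\mathbb E[S_t^n]\ge\gamma_n-(C_2+1)r$. When $\Delta\ge4Ar$, we get
$$\mathbb E[S_t^n]\ge(1-r/2)(\gamma_n+r)\ge\gamma_n .$$

Since $\tau_1=\bar KLg_1^{28}=O(KL\log^{112}(2K))$, both per-round claims follow. Summing them, and charging 1 for each round before $t_0$, gives the regret bound. ∎

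### A Matching Lower Bound

The factor $\log N$ arises when one player needs a shared arm and all the others have private alternatives that are hard to find. That player is difficult to distinguish from those who have not yet found theirs.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le N\le K$, $K\ge2$ and $0<\Delta\le1/32$. Consider any policy, even a centralized one that knows $\Delta$ and all targets. For every $T$, some instance with continuous rewards and capacity exactly $\Delta$ has*
$$R(T)\ge c\min\{\Delta T,\ K\log(2N)/\Delta\}.$$
*Moreover, for every $t\le cK\log(2N)/\Delta^2$, some such instance has a player with $\mathbb E[S^n_t]\le\gamma_n-\Delta/2$.*

*Proof.* Each player–arm pair is either plain or good. A plain reward is uniform on $[0,1]$. A good reward has density $1-16\Delta$ on $[0,1/2]$ and $1+16\Delta$ on $(1/2,1]$, so its mean is $1/2+4\Delta$. We have
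$$\mathrm{KL}(\text{plain}\,\|\,\text{good})=-\tfrac12\ln(1-256\Delta^2)\le256\Delta^2 .$$

*Active* players have target $1/2+3\Delta$. The other players have target 0 and only plain arms. If some matching gives each active player a good arm, the capacity is exactly $\Delta$. An active player who is alone on a good arm with probability $p$ has deficit at least $(3-4p)\Delta$.

Put $m=\min\{N,\lfloor K/2\rfloor\}\ge N/3$. We use the chain rule and data processing for relative entropy, as in Garivier, Ménard, and Stoltz (2019). Histories run up to the choice of actions in round $t$.

*Case $m\ge16$.* Players $1,\dots,m$ are active. Draw a uniform injection $f:[m]\to[K-1]$ and an independent uniform $j\in[m]$. We compare two joint laws of $(f,j)$ and the history.

* Under $Q'$, the good arms of each active player $n$ are $f(n)$ and $K$.
* Under $Q$, the same holds, except that the only good arm of player $j$ is $K$.

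All these instances have capacity $\Delta$. Under $Q$, given $j$ and the other values of $f$, the arm $f(j)$ is uniform on $K-m\ge K/2$ arms and independent of the history. Player $j$ therefore pulls it at most $2(t-1)/K$ times in expectation before round $t$. Hence
$$\mathrm{KL}(Q\|Q')\le512\Delta^2(t-1)/K .$$

Let $E$ be the event that $j$ is alone on arm $K$ in round $t$. Under $Q'$, the index $j$ is independent of the history, so $Q'(E)\le1/m$. Data processing gives
$$Q(E)\ln m\le\mathrm{KL}(Q\|Q')+\ln2 .$$
Thus $Q(E)\le1/2$ whenever $t-1\le K\ln m/(2048\Delta^2)$. In each such round, the largest deficit is at least $\Delta$ on average over the instances of $Q$.

*Case $m<16$.* Here $N\le31$. Use one active player, with a single good arm $i$ drawn uniformly from $[K]$. If all rewards were plain, she would pull $i$ with probability $1/K\le1/2$ in each round. The relative entropy from this all-plain law to the true one is at most $256\Delta^2(t-1)/K$.

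By Pinsker's inequality, she pulls $i$ in round $t$ with probability at most $5/8$ whenever $t-1\le K/(8192\Delta^2)$. Her average deficit in each such round is at least $\Delta/2$.

In both cases, a fixed distribution over instances has average largest deficit at least $\Delta/2$ in each of the first $\Omega(K\log(2N)/\Delta^2)$ rounds. Both claims follow by averaging. ∎

## Conclusion

The optimal QoS regret of decentralized multi-player bandits is $\Theta(K\log(2N)/\Delta)$, up to an additive $K\,\mathrm{polylog}\,K$. It is attained without knowing the capacity and without shared randomness. The same algorithm meets every requirement after a time whose leading term, $K\log(2N)/\Delta^2$, is also optimal.

Two questions remain. The first is whether the additive term can be removed and our large constants reduced. The second is the optimal rate when deficits are measured conditionally on the history, since our random servers and epoch lengths rely on the expectation in the definition of QoS regret.
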